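# Newton's method at semistable solutions of nonsmooth variational inclusions: the exceptional right-hand sides

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Newton's method for the inclusion $y\in f(x)+F(x)$ in $\mathbb R^n$, where $f$ is locally Lipschitz and is linearized with its Clarke Jacobian, and $F$ is an arbitrary set-valued map. For $f$ of class $C^1$, every Newton sequence converging to a semistable solution does so superlinearly, and hemistability provides such sequences. Contrary to a published statement, this fails for semialgebraic $f$. We determine how large the set of right-hand sides $y$ for which it fails can be. R-superlinear convergence holds for every $F$ and almost every $y$ if and only if the Clarke Jacobian of $f$ is conservative. If $f$ is semismooth, in particular subanalytic, the convergence is Q-superlinear outside a $\sigma$-porous set of right-hand sides. Conversely, every $\sigma$-porous set consists of exceptional right-hand sides for some inclusion with piecewise affine $f$.

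**Keywords:** variational inclusion; semistability; hemistability; subanalytic function; conservative Jacobian; $\sigma$-porous set; Newton's method.

**Mathematics Subject Classification:** 49J53, 49M15, 65K10, 14P15, 28A05.

## 1 Introduction

Since the work of Robinson [18], variational inclusions have given a common form to equations, complementarity problems and optimality conditions. We consider

$$y\in f(x)+F(x),\tag{1}$$

where $f:\mathbb R^n\to\mathbb R^n$ is locally Lipschitz, $F:\mathbb R^n\rightrightarrows\mathbb R^n$ is a set-valued map and $y\in\mathbb R^n$ is given. A *Newton sequence* is any sequence satisfying

$$y\in f(x_k)+A_k(x_{k+1}-x_k)+F(x_{k+1}),\qquad A_k\in J(x_k).\tag{2}$$

Here $J$ is the Clarke Jacobian $\partial^\circ f$, or a larger generalized Jacobian as defined in Section 2.

For smooth $f$, Bonnans [6] showed that two properties of a solution govern this method. Semistability makes every convergent Newton sequence superlinear, and hemistability then ensures that such sequences exist. Izmailov and Solodov [16] extended this analysis to inexact steps. No structure of $F$ is needed.

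For nonsmooth $f$, the results of Izmailov, Kurennoy and Solodov [15], Cibulka, Dontchev and Geoffroy [8] and Cibulka, Dontchev and Kruger [9] ask for more. They combine a semismoothness condition with a regularity assumption on each linearized map $f(x^*)+A(\cdot-x^*)+F$, $A\in J(x^*)$. The semismooth* method of Gfrerer and Outrata [14] also linearizes $F$, and so requires structure of $F$.

Cabuzel, Pietrus and Burnet [7] stated that, when $f$ is Lipschitz and subanalytic, semistability and hemistability of (1) itself are enough. Example 2.1 below shows that this is not so. We therefore ask: *for how many right-hand sides $y$ can the statement fail, when nothing is assumed about $F$?*

Call $y$ *exceptional* if some Newton sequence converges to a semistable solution of (1) without converging R-superlinearly. Our answers are the following.

- The exceptional set is Lebesgue null for every $F$ if and only if $J$ is conservative in the sense of Bolte and Pauwels [5] (Theorem 4.1). Semismoothness is not needed.
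- If $J$ is semismooth, for instance the Clarke Jacobian of a subanalytic function, the exceptional set is $\sigma$-porous (Theorem 5.1). Every $\sigma$-porous set is contained in the exceptional set of an inclusion with piecewise affine $f$ and strongly regular solutions (Theorem 5.2).
- If $f$ and $F$ are both globally subanalytic and $J=\partial^\circ f$, then convergence to semistable solutions is quadratic for $y$ outside a set of dimension less than $n$ (Theorem 5.3).

In each positive statement, hemistability adds the existence of convergent sequences. For conservative $J$ and maximal monotone $F$, both stability properties hold at every solution for almost every $y$ (Corollary 4.1).

These facts do not follow from the differentiability of $f$ almost everywhere. When $F$ is set-valued, the solution may lie at a kink of $f$ for a whole open set of right-hand sides.

The closest generic result we know is the Sard theorem of Drusvyatskiy, Ioffe and Lewis [12]. It gives generic strong regularity for semialgebraic maps whose graph has dimension at most $n$. It does not concern the iteration (2), and its authors observe that its conclusion can fail for every $y$ for monotone maps. Davis and Drusvyatskiy [11] proved that conservativity and semismoothness coincide for semialgebraic data, and they associate the former with subgradient methods and the latter with Newton's method. Theorem 4.1 characterizes conservativity by Newton's method, for all locally Lipschitz functions.

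Our proofs borrow the covering argument of Stepanov's theorem [13, §3.1]. They also use the idea, found in the chain rule of Ambrosio and Dal Maso [2], that only the restriction of $f$ to the directions of motion matters.

Section 2 contains the definitions and the counterexample. Section 3 isolates a property of a solution under which the exact and inexact methods behave as in the smooth case. Section 4 treats conservative Jacobians, and Section 5 treats the semismooth and subanalytic cases.

## 2 Preliminaries

The norm is Euclidean, and $B_\delta(x)$ is the closed ball of radius $\delta$ about $x$. We put $\Phi=f+F$ and

$$D_A(z,x)=f(z)-f(x)-A(z-x).$$

Thus (2) says that $y+D_{A_k}(x_{k+1},x_k)\in\Phi(x_{k+1})$. A sequence converges to $x^*$ *R-superlinearly* if $\|x_k-x^*\|^{1/k}\to0$, and *Q-superlinearly* if $\|x_{k+1}-x^*\|=o(\|x_k-x^*\|)$.

### 2.1 Generalized Jacobians and subanalytic functions

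Throughout, $J:\mathbb R^n\rightrightarrows\mathbb R^{n\times n}$ is locally bounded, has closed graph and convex values, and satisfies $\partial^\circ f(x)\subset J(x)$ for all $x$. In particular, $J$ is upper semicontinuous. The letter $L$ denotes a positive bound for the Lipschitz constant of $f$ and for the norms of the matrices in $J(x)$ on the ball under consideration.

**Definition 2.1** *The map $J$ is* conservative *if, for every Lipschitz curve $c:\mathbb R\to\mathbb R^n$ and almost every $t$,*
$$(f\circ c)'(t)=Ac'(t)\quad\text{for all }A\in J(c(t)).$$
*It is* semismooth at $x$ *if $\max_{A\in J(z)}\|D_A(z,x)\|=o(\|z-x\|)$ as $z\to x$, and* semismooth *if this holds at every $x$.*

Absolutely continuous curves are used in [5]. Parametrization by arc length shows that the two definitions agree.

The Clarke Jacobian of $x^2\sin(1/x)$ is conservative but is not semismooth at $0$. That of $x\mapsto\int_0^x\mathbf 1_K$, where $K$ is a Cantor set of positive measure, is not conservative.

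For subanalytic and globally subanalytic sets we refer to [19]. The Clarke Jacobian of a locally Lipschitz subanalytic function is conservative [5]. It is also semismooth, with a rate.

**Proposition 2.1** [3] *Let $f$ be locally Lipschitz and subanalytic. For each $x$ there are $\gamma>0$ and $C_x>0$ such that, for $z$ near $x$ and $A\in\partial^\circ f(z)$,*
$$\|D_A(z,x)\|\le C_x\|z-x\|^{1+\gamma}.\tag{3}$$

### 2.2 Porous sets

**Definition 2.2** *For $E\subset\mathbb R^n$, let*
$$\operatorname{por}E=\Big\{y\in E:\ \limsup_{v\to y}\frac{\operatorname{dist}(v,E)}{\|v-y\|}>0\Big\}.$$
*The set $E$ is* porous *if $\operatorname{por}E=E$. A countable union of porous sets is* $\sigma$-porous.

For any $E$, the set $\operatorname{por}E$ is porous. It is also null, by Lebesgue's density theorem applied to the closure of $E$. The $\sigma$-porous sets form a strictly smaller class than the meager null sets [20].

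### 2.3 Semistable and hemistable solutions

**Definition 2.3** *A solution $x^*$ of (1) is* semistable *if there are $\kappa,\delta>0$ such that*
$$\|x-x^*\|\le\kappa\|v-y\|\quad\text{whenever }x\in B_\delta(x^*),\ v\in\Phi(x).\tag{4}$$
*It is* hemistable *if, for every $\varepsilon>0$, the inclusion $y\in f(x)+A(z-x)+F(z)$ has a solution $z\in B_\varepsilon(x^*)$ for all $x$ close enough to $x^*$ and all $A\in J(x)$.*

These are the notions of [7]. Requiring (4) only for $v$ near $y$ changes nothing, after $\delta$ is reduced. We call $x^*$ *strongly regular* if $\Phi^{-1}$ has a single-valued Lipschitz localization around $(y,x^*)$. This implies semistability.

**Example 2.1** Let $n=1$, $y=0$, $J=\partial^\circ f$, $\lambda>0$ and $b=(1+2\lambda)/\lambda^2$. Put
$$f(x)=|x|-x^2,\qquad F(x)=\{|x|-bx^2\}\ \text{ for }|x|\le\tfrac1{1+b},$$
and let $F(x)$ be empty otherwise. On the domain of $F$ we have $\Phi(x)\ge|x|$, so $0$ is a semistable solution.

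For small $x>0$, the Newton step $z$ must solve
$$z+|z|+x^2-2xz-bz^2=0.$$
The left side is positive for $z\ge0$ in the domain of $F$, and its only negative zero is $-\lambda x$. The case $x<0$ is symmetric, and $z=0$ is a step from $x=0$. Hence $0$ is hemistable, and from a small $x_k\neq0$ the only possible step is
$$x_{k+1}=-\lambda x_k.$$
The method converges only linearly if $\lambda<1$, cycles if $\lambda=1$, and is repelled if $\lambda>1$.

This contradicts Theorems 3.1 and 3.2 of [7], and hence also their inexact versions. The proofs there use (3) with constants that are uniform for $x$ in a neighborhood of $x^*$. This uniformity already fails for $f(x)=|x|$.

## 3 Convergence analysis at aligned solutions

The following property says that the solutions of nearby problems move only in directions along which every matrix of $J(x^*)$ linearizes $f$ correctly.

**Definition 3.1** *A solution $x^*$ of (1) is* aligned *if*
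$$\max_{A\in J(x^*)}\|D_A(x,x^*)\|=o(\|v-y\|)\quad\text{as }(x,v)\to(x^*,y)\text{ in }\operatorname{gph}\Phi.$$

If $f$ is $C^1$ and $J=f'$, every semistable solution is aligned.

**Lemma 3.1** *Let $x^*$ be semistable and aligned. For every $\varepsilon>0$ there is $\delta>0$ such that (4) holds and*
$$\|D_A(x,x^*)\|\le\varepsilon\|v-y\|\quad\text{whenever }x,x'\in B_\delta(x^*),\ A\in J(x'),\ v\in\Phi(x).\tag{5}$$

**Proof:** Choose $\delta_0>0$ so that (4) holds on $B_{\delta_0}(x^*)$, and so that $\|D_{A_0}(x,x^*)\|\le\frac\varepsilon2\|v-y\|$ for $A_0\in J(x^*)$ and $(x,v)\in\operatorname{gph}\Phi$ with $\|x-x^*\|\le\delta_0$, $\|v-y\|\le\delta_0$.

For small $\delta\le\delta_0$, every $A\in J(x')$ is within $\varepsilon/(2\kappa)$ of some $A_0\in J(x^*)$. Together with (4), this gives (5) when $\|v-y\|\le\delta_0$. Otherwise $\|D_A(x,x^*)\|\le2L\delta\le\varepsilon\delta_0\le\varepsilon\|v-y\|$ once $\delta$ is small. $\square$

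We treat together the method (2) and its inexact form
$$y\in f(x_k)+A_k(x_{k+1}-x_k)+\omega_k+F(x_{k+1}),\qquad A_k\in J(x_k).\tag{6}$$
Put $r_{k+1}=D_{A_k}(x_{k+1},x_k)-\omega_k$, so that $y+r_{k+1}\in\Phi(x_{k+1})$. Also put $\rho_k=\|x_{k+1}-x_k\|+\|x_k-x^*\|$.

**Theorem 3.1** *Let $x^*$ be a semistable and aligned solution of (1). There are $\delta>0$ and $C\ge1$ with the following properties.*

*(a) Every finite or infinite sequence in $B_\delta(x^*)$ satisfying (6) with $\|\omega_k\|\le\rho_k/(8\kappa)$ obeys $\|x_k-x^*\|\le C2^{-k}\|x_0-x^*\|$.*

*(b) If $x^*$ is hemistable and $x_0$ is close enough to $x^*$, then at every step (2) has a solution in $B_\delta(x^*)$. This holds whatever matrices $A_k$, and whatever earlier solutions in $B_\delta(x^*)$, have been chosen.*

*(c) If a sequence satisfying (6) converges to $x^*$ and $\|\omega_k\|=o(\rho_k)$, then $\|r_{k+1}\|=o(\|r_k\|)$ and the convergence is R-superlinear. It is Q-superlinear if $J$ is semismooth at $x^*$. Moreover, for large $k$,*
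$$\|x_{k+1}-x^*\|\le2\kappa\big(\|D_{A_k}(x_k,x^*)\|+\|\omega_k\|\big).\tag{7}$$

**Proof:** We start from the identity
$$r_{k+1}=D_{A_k}(x_{k+1},x^*)-D_{A_k}(x_k,x^*)-\omega_k.$$
Let $\varepsilon\le1/8$, take $\delta$ from Lemma 3.1, and suppose that $x_k,x_{k+1}\in B_\delta(x^*)$. By (5), the first term on the right has norm at most $\varepsilon\|r_{k+1}\|$. By (4), $\|x_{k+1}-x^*\|\le\kappa\|r_{k+1}\|$. These two estimates give (7).

Suppose in addition that $\|\omega_k\|\le\varepsilon\rho_k/\kappa$. Since $\rho_k\le\kappa\|r_{k+1}\|+2\|x_k-x^*\|$, we get
$$(1-2\varepsilon)\|r_{k+1}\|\le\|D_{A_k}(x_k,x^*)\|+\frac{2\varepsilon}\kappa\|x_k-x^*\|.\tag{8}$$
For $k\ge1$ we have $y+r_k\in\Phi(x_k)$. So (4) and (5) also apply at $x_k$, and the right side of (8) is at most $3\varepsilon\|r_k\|$.

With $\varepsilon=1/8$, this yields $\|r_{k+1}\|\le\frac12\|r_k\|$ for $k\ge1$. For $k=0$, (8) bounds $\|r_1\|$ by a constant times $\|x_0-x^*\|$. This proves (a).

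For (b), choose $\delta'\le\delta$ such that the subproblems at points of $B_{\delta'}(x^*)$ have solutions in $B_\delta(x^*)$. If $C\|x_0-x^*\|\le\delta'$, then (a) keeps every iterate in $B_{\delta'}(x^*)$.

In (c), any $\varepsilon>0$ can be used for large $k$. Hence $\|r_{k+1}\|=o(\|r_k\|)$, and $\|x_k-x^*\|\le\kappa\|r_k\|$ gives R-superlinear convergence. If $J$ is semismooth at $x^*$, then (8) gives $\|r_{k+1}\|=o(\|x_k-x^*\|)$, and the convergence is Q-superlinear. $\square$

**Remark 3.1** At a semistable and aligned solution, every linearized map is strongly subregular. Indeed, let $A\in J(x^*)$ and $y+\zeta\in f(x^*)+A(x-x^*)+F(x)$, with $x$ near $x^*$. Applying (4) and (5) to $v=y+\zeta+D_A(x,x^*)$ gives $\|x-x^*\|\le2\kappa\|\zeta\|$. So the semismooth case of Theorem 3.1 is close to the results of [8, 9, 15]. The next two sections show that their extra hypothesis is automatic for most $y$.

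The next lemma provides hemistability.

**Lemma 3.2** *Let $x^*$ be semistable and aligned. Let $\xi\mapsto(p(\xi),\Psi(\xi))\in\operatorname{gph}\Phi$ be continuous near $\xi^*\in\mathbb R^n$, with value $(x^*,y)$ at $\xi^*$. If $\Psi$ has an invertible derivative $H$ at $\xi^*$, then $x^*$ is hemistable.*

**Proof:** For $A\in J(x)$, put $T(\xi)=\xi-H^{-1}\big[\Psi(\xi)-y-D_A(p(\xi),x)\big]$. Then
$$H\big(T(\xi)-\xi^*\big)=-\big[\Psi(\xi)-y-H(\xi-\xi^*)\big]+D_A(p(\xi),x^*)-D_A(x,x^*).$$
By differentiability and (5), the first two terms together have norm at most $\|\xi-\xi^*\|/(2\|H^{-1}\|)$ when $\xi$ is near $\xi^*$ and $x$ is near $x^*$. The last term has norm at most $2L\|x-x^*\|$.

Hence, for every small $\eta>0$, the map $T$ sends $B_\eta(\xi^*)$ into itself once $x$ is close enough to $x^*$. Brouwer's theorem gives a fixed point $\xi$, and $z=p(\xi)$ solves the subproblem at $x$. Finally, $p(\xi)\to x^*$ as $\eta\to0$. $\square$

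## 4 Convergence analysis for conservative Jacobians

With $f$ and $J$ fixed, let $\mathcal E(F)$ be the set of exceptional right-hand sides. Let $\mathcal N(F)$ be the set of $y$ for which (1) has a semistable solution that is not aligned. For $y\notin\mathcal N(F)$, Theorem 3.1 applies at every semistable solution. In particular, $\mathcal E(F)\subset\mathcal N(F)$.

We first cover the semistable solutions by countably many Lipschitz graphs. Let $U$ be an open ball with rational center and radius, and let $m\ge1$ be an integer. Let $G_{U,m}$ be the set of pairs $(x',w)\in\operatorname{gph}\Phi$ with $x'\in U$ such that
$$\|x-x'\|\le m\|v-w\|\quad\text{for all }(x,v)\in\operatorname{gph}\Phi\text{ with }x\in U.\tag{9}$$
If $x^*$ is a semistable solution of (1), then $(x^*,y)$ lies in some $G_{U,m}$. By (9),
$$G_{U,m}=\{(s(w),w):w\in E\}$$
for a set $E=E_{U,m}\subset\mathbb R^n$ and an $m$-Lipschitz map $s=s_{U,m}:E\to U$.

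**Lemma 4.1** *Let $E'\subset E$, $y\in E'\setminus\operatorname{por}E'$, $x^*=s(y)$ and $\eta\ge0$. Suppose that*
$$\max_{A\in J(x^*)}\|D_A(s(w),x^*)\|\le(\eta+o(1))\|w-y\|\quad\text{as }w\to y\text{ in }E'.$$
*Then*
$$\max_{A\in J(x^*)}\|D_A(x,x^*)\|\le(\eta+o(1))\|v-y\|\quad\text{as }(x,v)\to(x^*,y)\text{ in }\operatorname{gph}\Phi.$$

**Proof:** We may assume that $x\in U$. If $v=y$, then $x=x^*$ by (9). Otherwise, since $y\notin\operatorname{por}E'$, we can choose $w\in E'$ with $\|w-v\|=o(\|v-y\|)$.

We now use semistability at $w$ rather than at $y$: by (9),
$$\|x-s(w)\|\le m\|v-w\|=o(\|v-y\|).$$
The conclusion follows, because $D_A(\cdot,x^*)$ is $2L$-Lipschitz near $x^*$ and $\|w-y\|/\|v-y\|\to1$. $\square$

**Theorem 4.1** *The following statements are equivalent:*

*(i) $J$ is conservative;*

*(ii) $\mathcal N(F)$ is null for every $F$;*

*(iii) $\mathcal E(F)$ is null for every $F$.*

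*If $J$ is not conservative, there are $F$ with closed graph and $\theta\in(0,1)$ with the following properties. For every $y$, (1) has a unique solution $x^*$, which is strongly regular and hemistable. For all $y$ in a set of positive measure, there are Newton sequences starting arbitrarily near $x^*$ with $\|x_{k+1}-x^*\|/\|x_k-x^*\|\to\theta$.*

**Proof:** Assume (i). Fix $U$ and $m$, and extend $s$ to a Lipschitz map on $\mathbb R^n$. By Rademacher's theorem, $s$ and $f\circ s$ are differentiable almost everywhere. For $1\le i\le n$, consider the points $y$ where both are differentiable and
$$\max_{A\in J(s(y))}\|\partial_i(f\circ s)(y)-A\,\partial_is(y)\|>0.$$
They form a Borel set, because $J$ is upper semicontinuous with compact values. By conservativity, this set meets each line parallel to the $i$-th axis in a null set. So it is null by Fubini's theorem.

Thus, for almost every $y$, we have $(f\circ s)'(y)=As'(y)$ for all $A\in J(s(y))$. If such a point lies in $E\setminus\operatorname{por}E$, then Lemma 4.1 with $E'=E$ and $\eta=0$ shows that $s(y)$ is aligned. Since $\operatorname{por}E$ is null and there are countably many pairs $(U,m)$, (ii) follows.

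We have seen that (ii) implies (iii). It remains to prove the last assertion.

*Choice of a curve.* Suppose that the chain rule fails on a set of positive measure along a Lipschitz curve $c$. We may take $c$ bounded, with Lipschitz constant $\ell>0$. Take $L$ for a ball whose interior contains the closure of the image of $c$.

Wherever $c$ and $f\circ c$ are differentiable, the mean value theorem [10, Proposition 2.6.5] and upper semicontinuity give
$$(f\circ c)'(t)\in\partial^\circ f(c(t))\,c'(t)\subset J(c(t))\,c'(t).$$
Hence there are a signed coordinate vector $e$, a number $\beta>0$ and a set $K$ of positive measure with the following property. Writing $\varphi=\langle e,f\circ c\rangle$, for each $t\in K$ there are $A^0_t,A^1_t\in J(c(t))$ with
$$\langle e,A_t^0c'(t)\rangle=\varphi'(t),\qquad\langle e,A^1_tc'(t)\rangle\ge\varphi'(t)+2\beta.\tag{10}$$
In particular, $c'\ne0$ on $K$. By Lusin's theorem, we may assume that $K$ is compact and that $c'$ and $\varphi'$ are continuous on $K$.

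*The inclusion.* Put $\mu=1/(4L\ell)$ and
$$S(v)=c(\mu\langle e,v\rangle),\qquad F(x)=S^{-1}(x)-f(x).$$
Then $F$ has closed graph and $\Phi^{-1}=S$. So $x^*=S(y)$ is the unique solution of (1), and it is strongly regular.

For $x$ near $x^*$ and $A\in J(x)$, the Newton steps from $x$ are the points $S(v)$ with
$$v=y+D_A(S(v),x).\tag{11}$$
The right side is a $\frac12$-contraction in $v$. Its fixed point satisfies $\|v-y\|\le4L\|x-x^*\|$. Hence $x^*$ is hemistable.

*The slow sequences.* Suppose that $t^*=\mu\langle e,y\rangle$ lies in $K$ and is a density point of $K$. This holds for a set of $y$ of positive measure. Put $\theta=\mu\beta/(1+\mu\beta)$.

For $t\in K\setminus\{t^*\}$, let $t^+$ be a point of $K$ nearest to $t^*+\theta(t-t^*)$. By density,
$$t^+-t^*=(\theta+o(1))(t-t^*)\quad\text{as }t\to t^*\text{ in }K.$$
For $A\in J(c(t))$, define
$$h(A)=\frac{t^+-t^*-\mu\langle e,D_A(c(t^+),c(t))\rangle}{t-t^*}.$$
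The functions $c$ and $\varphi$ are differentiable at $t^*$, and their derivatives are continuous on $K$. Therefore, uniformly in $A$,
$$h(A)=\theta-\mu(1-\theta)\big(\langle e,Ac'(t)\rangle-\varphi'(t)\big)+o(1).$$
Since $\mu\beta(1-\theta)=\theta$, (10) gives $h(A_t^0)>0>h(A_t^1)$ for $t$ near $t^*$. By convexity, $h(A)=0$ for some $A\in J(c(t))$.

For this $A$, the point $v=y+D_A(c(t^+),c(t))$ satisfies $S(v)=c(t^+)$. By (11), $c(t^+)$ is a Newton step from $c(t)$.

Iterating $t\mapsto t^+$ from any $t_0\in K\setminus\{t^*\}$ near $t^*$ gives a Newton sequence $x_k=c(t_k)$ with $(t_{k+1}-t^*)/(t_k-t^*)\to\theta$. As $c'(t^*)\ne0$, the error ratios tend to $\theta$ as well. $\square$

The last construction uses the freedom, present in (2) and in [7], to take any $A_k\in J(x_k)$.

For many maps $F$, the stability assumptions can also be dropped. We say that $\operatorname{gph}F$ is a *Lipschitz $n$-manifold* if it is covered by relatively open sets, each of which is the image of an open subset of $\mathbb R^n$ under a Lipschitz homeomorphism. By Minty's theorem [17], this holds for maximal monotone maps, and so for normal cones to nonempty closed convex sets.

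**Corollary 4.1** *Let $J$ be conservative and let $\operatorname{gph}F$ be a Lipschitz $n$-manifold. For almost every $y$, every solution of (1) is semistable, aligned and hemistable. Thus (2) is locally well defined and R-superlinearly convergent at every solution, in the sense of Theorem 3.1.*

**Proof:** We follow the usual argument for generic differentiability of monotone maps [1]. Cover $\operatorname{gph}F$ by countably many charts $\xi\mapsto(p(\xi),q(\xi))$, and put $\Psi=f\circ p+q$ in each chart. By Rademacher's theorem and the area formula [13, 3.2.3], $\Psi$ maps the points where it has no invertible derivative to a null set. Take $y$ outside all these null sets and outside $\mathcal N(F)$.

If $x^*$ solves (1), then $(x^*,y)=(p(\xi^*),\Psi(\xi^*))$ in some chart, and $\Psi'(\xi^*)$ is invertible. Every nearby point of $\operatorname{gph}\Phi$ has the form $(p(\xi),\Psi(\xi))$ with $\xi$ near $\xi^*$, and
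$$\|p(\xi)-x^*\|=O(\|\xi-\xi^*\|)=O(\|\Psi(\xi)-y\|).$$
So $x^*$ is semistable. It is aligned because $y\notin\mathcal N(F)$, and hemistable by Lemma 3.2. $\square$

## 5 Convergence analysis in the semismooth and subanalytic cases

The constants in the semismoothness estimate need not be locally uniform. For each accuracy, however, they are uniform on each of countably many sets. This is enough to recover the convergence rates stated in [7] outside a $\sigma$-porous set.

**Theorem 5.1** *Let $J$ be semismooth and let $F$ be arbitrary. Then $\mathcal N(F)$ is $\sigma$-porous. For $y\notin\mathcal N(F)$, every sequence satisfying (6) with $\|\omega_k\|=o(\rho_k)$ and converging to a semistable solution $x^*$ converges Q-superlinearly.*

*If $f$ is subanalytic and $J=\partial^\circ f$, the Q-order is at least $1+\gamma$ when $\omega_k=0$, and at least $\min\{2,1+\gamma\}$ when $\|\omega_k\|=O(\rho_k^2)$. Here $\gamma$ is the exponent in (3) at $x^*$.*

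**Proof:** For integers $l,j\ge1$, let $M_{l,j}$ be the set of points $x$ such that
$$\|D_A(z,x)\|\le\tfrac1l\|z-x\|\quad\text{for all }z\in B_{1/j}(x)\text{ and }A\in J(z).$$
By semismoothness, $\bigcup_jM_{l,j}=\mathbb R^n$ for each $l$. Put
$$E_{U,m,l,j}=\{w\in E_{U,m}:s_{U,m}(w)\in M_{l,j}\},\qquad N=\bigcup_{U,m,l,j}\operatorname{por}E_{U,m,l,j}.$$
The set $N$ is $\sigma$-porous.

Let $y\notin N$ and let $x^*$ be a semistable solution of (1). Fix $U,m$ with $(x^*,y)\in G_{U,m}$. Given $l$, choose $j$ with $x^*\in M_{l,j}$, and put $E'=E_{U,m,l,j}$.

For $w\in E'$ near $y$, apply the definition of $M_{l,j}$ with base point $x=s(w)$ and with $z=x^*$. For every $A\in J(x^*)$, this gives
$$\|D_A(s(w),x^*)\|=\|D_A(x^*,s(w))\|\le\tfrac ml\|w-y\|.$$
So Lemma 4.1 applies with $\eta=m/l$. Since $l$ is arbitrary and $m$ does not depend on it, $x^*$ is aligned. Hence $\mathcal N(F)\subset N$, and $\mathcal N(F)$ is $\sigma$-porous.

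Q-superlinear convergence follows from Theorem 3.1(c). It implies $\rho_k=O(\|x_k-x^*\|)$, so the stated orders follow from (3) and (7). $\square$

No smaller class of exceptional sets is possible, even for strongly regular solutions.

**Theorem 5.2** *There is a Lipschitz function $f:\mathbb R^n\to\mathbb R^n$, piecewise affine with finitely many pieces on each bounded set, with the following property for $J=\partial^\circ f$. For every $\sigma$-porous set $P$, there is $F$ with closed graph such that $P\subset\mathcal E(F)$ and all solutions of (1) are strongly regular.*

*More precisely, for each $y\in P$ there is a hemistable solution $x^*$ with Newton $2$-cycles in each of its neighborhoods. There is also a Newton sequence that converges to $x^*$, but not even R-linearly.*

**Proof:** Let $(e_j)_{j\ge1}$ list a countable dense subset of the unit sphere, with each element appearing infinitely often. Let $u$ be the first coordinate vector. Put $a_j=4ju$ and
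$$f(x)=\sum_{j\ge1}\min\{|\langle u,x-a_j\rangle|-1,\,0\}\,e_j.$$

*Decomposition of $P$.* Let $Q$ be porous and let $y\in Q$. There are a rational $p>0$ and points $v_i\to y$, $v_i\neq y$, such that $\operatorname{dist}(v_i,Q)\ge p\|v_i-y\|$ and the directions $(v_i-y)/\|v_i-y\|$ converge. Choose $e$ in the dense set at distance less than $p/2$ from their limit. With $2t_i=\|v_i-y\|$, we get $\operatorname{dist}(y+2t_ie,Q)\ge pt_i$ for large $i$.

Sort the points of each porous part of $P$ according to the pair $(p,e)$. We obtain $P=\bigcup_{j\in I}P_j$, with $I$ a set of positive integers, nonempty sets $P_j$, and numbers $p_j>0$ such that, for $d_j=\operatorname{dist}(\cdot,P_j)$ and every $y\in P_j$,
$$d_j(y+2te_j)\ge p_jt\quad\text{for arbitrarily small }t>0.\tag{12}$$

*The inclusion.* Let $g_j(0)=0$ and
$$g_j(\tau)=p_j^{-1}\exp(2\pi)\,\tau\sin(\log\tau)\quad\text{for }\tau>0.$$
This function is Lipschitz. Let $\psi_j$ be the truncation of $g_j\circ d_j$ to $[-\frac12,\frac12]$. Define $F=\Phi-f$ by
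$$\Phi^{-1}(v)=\{a_j+\psi_j(v)u:\ j\in I\}.$$
The sheets of this map are graphs of Lipschitz functions, at mutual distance at least $3$. Thus $F$ has closed graph and every solution is strongly regular.

Fix $y\in P_j$. Since $\psi_j(y)=0$, the point $x^*=a_j$ is a solution. For $x$ near $a_j$ and $A\in\partial^\circ f(x)$, we have $D_A(a_j,x)=0$. So $z=a_j$ solves the subproblem at $x$, and $a_j$ is hemistable.

*Other Newton steps.* Let $\epsilon=\pm1$ and $t,t'\in(0,\frac12)$. Put $x=a_j-\epsilon t'u$ and $z=a_j+\epsilon tu$. With $A=f'(x)$, we find
$$D_A(z,x)=(t-t')e_j+(t+t')e_j=2te_j.$$
Therefore, whatever $t'$ is, $z$ is a Newton step from $x$ provided that
$$\epsilon\,\psi_j(y+2te_j)=t.\tag{13}$$

We claim that (13) has arbitrarily small positive solutions for each sign $\epsilon$. Take $t_0<\frac12$ satisfying (12). As $t$ runs over $(0,t_0]$, the continuous function $d_j(y+2te_j)$ takes every value $\tau$ in $[\exp(-2\pi)p_jt_0,\ p_jt_0]$.

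One such value has $\sin(\log\tau)=\epsilon$, and there the left side of (13) is at least $t_0\ge t$. Another has $\sin(\log\tau)=0$, and there the left side is $0<t$. The intermediate value theorem proves the claim.

Choose positive solutions $t_i^\pm\to0$ of (13) for $\epsilon=\pm1$. Each point $a_j+t_i^+u$ and each point $a_j-t_{i'}^-u$ are Newton steps from one another. This gives the $2$-cycles.

Finally, go round the $i$-th cycle sufficiently many times before passing to the next one. The resulting Newton sequence converges to $a_j$ and satisfies $\|x_k-a_j\|\ge1/k$ for infinitely many $k$. $\square$

When $F$ is tame as well, the exponent $\gamma$ plays no role for generic $y$. The proof combines the method of [12] with the projection formula of [4].

**Theorem 5.3** *Let $f$ and $F$ be globally subanalytic, and let $J=\partial^\circ f$. There is a globally subanalytic set $Z$ of dimension less than $n$ such that, for $y\notin Z$, every semistable solution is strongly regular, aligned and hemistable. Every Newton sequence converging to such a solution converges Q-quadratically.*

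**Proof:** The rows of a matrix in $\partial^\circ f(x)$ are Clarke subgradients of the components of $f$ [10, Proposition 2.6.2]. Apply [4, Corollary 9] to each component and take a common refinement. We obtain a finite partition of $\mathbb R^n$ into globally subanalytic $C^2$ manifolds $M$ such that $f|_M$ is $C^2$ and
$$A|_{T_xM}=d(f|_M)(x)\quad\text{for }x\in M,\ A\in\partial^\circ f(x).\tag{14}$$

Call $(x^*,y)$ *good* if $\Phi^{-1}$ has a single-valued Lipschitz localization around $(y,x^*)$ with values in a single manifold $M$. Let $Z$ be the set of $y$ having a semistable solution $x^*$ for which $(x^*,y)$ is not good. It is given by a first-order formula, so it is globally subanalytic.

By (9), the pair $(s(y),y)$ is good whenever $y$ is interior to a set $\{w\in E_{U,m}:s(w)\in M\}$. There are countably many such sets. Each is globally subanalytic, so its non-interior points form a null set. Hence $Z$ is null, and $\dim Z<n$.

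Now let $(x^*,y)$ be good, and let $g$ be a $C^2$ extension of $f|_M$ near $x^*$. Take $x\in M$ near $x^*$, $x'\in\{x,x^*\}$ and $A\in\partial^\circ f(x')$. By (14), the bounded matrix $A-g'(x')$ vanishes on $T_{x'}M$. The vector $x-x^*$ is within $O(\|x-x^*\|^2)$ of this space. So Taylor's formula for $g$ gives
$$\|D_A(x,x^*)\|=O(\|x-x^*\|^2).\tag{15}$$

With $x'=x^*$, (15) shows that $x^*$ is aligned. It is hemistable by Lemma 3.2, with $p$ the localization of $\Phi^{-1}$ and $\Psi$ the identity.

Along a Newton sequence converging to $x^*$, we have $y+r_k\in\Phi(x_k)$ and $r_k\to0$. Hence $x_k\in M$ for large $k$. Then (7) and (15), with $x'=x=x_k$, give $\|x_{k+1}-x^*\|=O(\|x_k-x^*\|^2)$. $\square$
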